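# Negative Empirical Risk Is the Minimax Price of Augmented Classes in Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning with augmented classes (PLLAC), training instances carry candidate label sets, and the unlabeled test set contains classes that were absent from training. The unbiased risk estimator for this task can be negative, which is usually treated as a defect to be regularized away. We show that the size of this negative value is the statistical limit of the task.

Let $\mathcal N(n,m)$ measure how far below zero the estimator can be driven, with $n$ training and $m$ test instances, by classifiers that fit the training set when no augmented class is present. For every family of regions separating augmented from known classes, and for all $n,m$, the minimax error of recognizing the augmented instances of a fixed test set lies between $c\,\mathcal N(n,m)$ and $2\mathcal N(n,m)$, with $c$ universal. For i.i.d. test instances the same holds when $m\ge n$. For $m\ll n$ it holds up to a factor $\sqrt{\log(n/m)/\log\log(n/m)}$, and this factor is attained. The function $\mathcal N$ also determines the minimax excess error when classes overlap. Positive-unlabeled learning is the case of one known class.

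## 1 INTRODUCTION

Partial label learning (PLL) trains a classifier from instances annotated with sets of candidate labels. A deployed classifier may also meet classes that no annotator has seen. Hu et al. [1] combined the two difficulties in the PLLAC problem. They used unlabeled test instances to build an unbiased risk estimator (URE), and proved an estimation error bound of order $n^{-1/2}+m^{-1/2}$ for a given mixture proportion. They also observed that the empirical risk falls below zero during training, and added a penalty against this.

Their bound does not say how well the problem can be solved. Even with one known class, the available upper and lower bounds involve different dimensions of the hypothesis class and can be arbitrarily far apart (Section 2.2). It is also unclear whether negative risk reflects a weakness of one estimator or a difficulty that every learner faces.

We show that these questions have the same answer. Suppose a hypothesis can isolate some known-class test instances from the training set, so that the URE becomes negative. We turn the isolated instances into a true augmented class and prove that no learner can find it. Our contributions are:

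- **(Method)** We analyze a reweighted URE that is minimized on the test set itself. It needs no mixture proportion and can be combined with any PLL learner.
- **(Theory)** For a fixed test set, we prove that this rule is minimax optimal up to a universal constant, for every family of regions and all sample sizes. The minimax error has the order of the negative risk (Theorem 1). We find the exact order of the largest gain that i.i.d. sampling can bring (Theorem 2), and extend the characterization to overlapping classes (Theorem 3).
- **(Consequences)** Test instances beyond $m=n$ improve the minimax error by at most a constant factor. For linear models we obtain the rate including its logarithms.

Section 2 reviews earlier work. Section 3 gives the method and the theorems, and Section 4 their consequences. The main proofs are in the Appendix.

## 2 RELATED WORK

### 2.1 Partial Label Learning

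Cour et al. [2] introduced the ambiguity degree, and Liu and Dietterich [3] proved learnability when it is below one. Feng et al. [4] gave consistent methods for uniformly generated candidate sets. These works assume that all test classes are known. Our results allow any of their labeling mechanisms.

### 2.2 Learning with Augmented Classes

UREs for augmented classes are due to Zhang et al. [5] and Shu et al. [6]. Corrections for negative risk go back to Kiryo et al. [7] and Lu et al. [8], who showed that they preserve consistency.

Recognizing augmented instances is a positive-unlabeled (PU) problem, with the known classes as positives. For a class of VC dimension $d$, Liu et al. [9] showed that $O((d/\varepsilon)\log(1/\varepsilon))$ instances of each kind suffice for error $\varepsilon$. The closest work to ours is by Mansouri and Ben-David [10]. They proved that $\Omega(d/\varepsilon)$ positives and $\Omega(\mathfrak h/\varepsilon)$ unlabeled instances are needed, where the claw number $\mathfrak h$ can be zero while $d$ is arbitrarily large. Without unlabeled data, the sample complexity is governed by a centered star number [11, 12]. To our knowledge, matching bounds for every class were not known at general finite $n,m$.

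Our learning rule is that of [9], and is close to those of Blanchard et al. [13] and Goldwasser et al. [14]. Its analysis is elementary. The main contribution is the lower bound.

### 2.3 Offset Processes and Planted Sets

The quantity we study is a one-sided offset empirical process. Zhivotovskiy and Hanneke [15] used related processes to obtain sharp rates under bounded label noise.

Our lower bound uses spread distributions [16, 17]. The likelihood ratio computation in Lemma 3 adapts the planted-model proof of the spread lemma by Mossel et al. [18]. Lee et al. [19] related fractional expectation thresholds to the minimax recovery of a planted set of known size in known Bernoulli noise. Here the noise law and the size are unknown, the prior comes from the overfitting solution itself, and instances may repeat. Repetition is the source of the extra factor in Theorem 2.

## 3 THE PROPOSED METHOD

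### 3.1 Problem Formulation

The training set consists of $n$ independent pairs $(x,S)$. Here $x$ follows the known-class distribution $P$ on $\mathcal X$, and $S\subseteq\{1,\dots,k\}$ is a candidate set for the hidden label $y$. The conditional law of $(y,S)$ given $x$ belongs to a nonempty set $\mathcal M$ of labeling mechanisms. Each mechanism may be combined with any $P$.

The test set has $m$ unlabeled instances. We consider two schemes.

- **Fixed scheme.** An arbitrary list of $t\le m$ augmented instances is chosen before any data are drawn. It is shuffled with $m-t$ independent known-class instances from $P$.
- **I.i.d. scheme.** The instances are drawn independently from $\theta P+(1-\theta)Q$, where $Q$ is the augmented distribution. This is the class shift condition of [1, 5].

An i.i.d. problem is a mixture of fixed problems. The learner does not know $P,Q,t$ or $\theta$.

A *detector* sees both sets and flags some test instances as augmented. It may be randomized. Its error $\mathrm{err}$ is the expected fraction of test instances on which this decision is wrong. In the i.i.d. scheme, by symmetry, this task is equivalent to learning a possibly improper classifier from $m-1$ unlabeled instances and testing it on a fresh one.

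Let $\mathcal A$ be a family of subsets of $\mathcal X$ with $\emptyset\in\mathcal A$. Its members are the possible regions of the augmented classes. A problem is *separable* if some $A\in\mathcal A$ has $P(A)=0$ and almost surely contains all augmented instances.

| Symbol | Description |
|---|---|
| $L,\ U$ | training instances and test instances |
| $\hat L(A),\ \hat U(A)$ | fractions of $L$ and of $U$ that lie in $A$ |
| $\mathcal E(n,m)$ | minimax detection error over separable fixed problems |
| $\mathcal E^{\rm iid}(n,m)$ | the same over separable i.i.d. problems |
| $\mathcal R(n,m)$ | minimax $(k+1)$-class error over separable fixed problems |
| $\mathcal R_{\rm PLL}(n)$ | minimax error of ordinary PLL under $\mathcal M$ |

Thus $\mathcal E^{\rm iid}\le\mathcal E\le\mathcal R$. All constants, including those hidden in $\lesssim$ and $\asymp$, are universal, and logarithms are natural. We assume that the suprema and maximizers below are measurable, as they are when $\mathcal X$ is countable.

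### 3.2 Negative Risk of the Unbiased Risk Estimator

Let $h$ predict "augmented" exactly on $A$, and predict a candidate label at every training instance outside $A$. With 0–1 losses, the URE of [1] is

$$
\widehat R_{\rm un}(h)=\theta\hat L(A)+\bigl(1-\hat U(A)\bigr)-\theta\bigl(1-\hat L(A)\bigr)=1-\theta-\hat U(A)+2\theta\hat L(A).
$$

Suppose no augmented class is present, so that $\theta=1$. If $h$ has zero PLL loss on the training set, then $\widehat R_{\rm un}(h)=-\hat U(A)$. A negative value here is pure overfitting.

**Definition 1 (Negative risk).** For $w\in(0,\infty]$, with $\infty\cdot0=0$, let

$$
\mathcal N_w(n,m)=\sup_P\ \mathbb E_{L\sim P^n,\,U\sim P^m}\ \sup_{A\in\mathcal A}\bigl[\hat U(A)-w\hat L(A)\bigr].
$$

We write $\mathcal N=\mathcal N_\infty$. In this case the inner supremum is the largest fraction of $U$ that a region can contain while avoiding $L$.

Our detector flags the test instances in

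$$
\hat A\in\arg\max_{A\in\mathcal A}\ \bigl[\hat U(A)-w\hat L(A)\bigr].\tag{1}
$$

The URE corresponds to $w=2\theta$. For separable problems we take $w=\infty$. The instances to be classified must belong to $U$, so a new instance is added to $U$ before (1) is solved.

### 3.3 Theoretical Analysis

**Theorem 1.** *There is $c>0$ such that, for every $\mathcal A$, every $\mathcal M$ and all $n,m\ge1$,*

$$
c\,\mathcal N(n,m)\ \le\ \mathcal E(n,m)\ \le\ 2\,\mathcal N(n,m).
$$

*Rule (1) with $w=\infty$ satisfies the upper bound.*

The lower bound covers every loss, risk penalty and estimator of $\theta$. Such devices may help on particular distributions, but none brings the worst-case error below a constant multiple of the negative risk.

For the i.i.d. scheme, put $\psi(u)=\sqrt{\log u/\log\log u}$ for $u\ge16$, and $\psi(u)=\psi(16)$ for $u<16$. This function is nondecreasing.

**Theorem 2.** *There is $c>0$ such that, for every $\mathcal A$, every $\mathcal M$ and all $n,m\ge1$, with $\mathcal N=\mathcal N(n,m)$,*

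$$
\frac{c\,\mathcal N}{\psi\bigl(\min\{n/m,\ 1/\mathcal N\}\bigr)}\ \le\ \mathcal E^{\rm iid}(n,m)\ \le\ 2\,\mathcal N .
$$

*The lower bound is sharp. There are finite families and sample sizes with $n/m\to\infty$ for which $\mathcal N>0$ and $\mathcal E^{\rm iid}(n,m)\lesssim\mathcal N/\psi(n/m)$.*

Thus the i.i.d. error is determined up to a constant when $m\gtrsim n$, and always up to a factor of at most $O(\sqrt{\log(e/\mathcal N)})$. In the extremal example, a detector gains by noticing that i.i.d. sampling repeats augmented instances.

The cost of the candidate sets adds to the cost of the augmented classes.

**Corollary 1.** *For all $n,m\ge1$,*

$$
\max\{\mathcal R_{\rm PLL}(n+m),\ c\,\mathcal N(n,m)\}\ \le\ \mathcal R(n,m)\ \le\ \mathcal R_{\rm PLL}(n)+2\,\mathcal N(n,m).
$$

*Proof.* For the upper bound, apply (1) and label the unflagged instances with a PLL learner. For the lower bound, use $\mathcal R\ge\mathcal E$ and Theorem 1. In addition, a PLL learner with $n+m$ examples can simulate a PLLAC learner with $t=0$. It discards $m-1$ candidate sets and shuffles those instances with its test instance. ∎

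For $m\le n$, the two sides agree up to constants and a doubling of $n$ in the PLL term.

### 3.4 Overlapping Classes

For a problem that need not be separable, define the approximation error

$$
\mathrm{app}_w=\inf_{A\in\mathcal A}\Bigl[w\,P(A)+\tfrac1m\,\mathbb E\,\#\{\text{augmented test instances outside }A\}\Bigr].
$$

Let $\mathcal E_w(n,m)$ be the minimax value of $\mathrm{err}-\mathrm{app}_w$ over all fixed problems.

**Theorem 3.** *There is a universal $w_0$ such that, for every $\mathcal A$, every $\mathcal M$, all $n,m\ge1$ and all finite $w\ge w_0$,*

$$
\mathcal E_w(n,m)\ \asymp\ \mathcal N\bigl(\min\{n,\lceil wm\rceil\},\,m\bigr).
$$

*Rule (1) with weight $w$ attains this order.*

So tolerating overlap at weight $w$ has the same cost as limiting the training set to $wm$ instances.

## 4 CONSEQUENCES

### 4.1 Increasing the Number of Unlabeled Instances

Hu et al. report that accuracy levels off as $m$ grows. In the minimax sense, this happens by $m=n$ for every family.

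**Corollary 2.** *If $m\ge n$, then $\mathcal E^{\rm iid}(n,m)\asymp\mathcal E(n,m)\asymp\mathcal N(n,n)$. If $\mathcal A$ has finite VC dimension, this is also the order of*

$$
\sup_P\ \mathbb E_{L\sim P^n}\sup\{P(A):A\in\mathcal A,\ A\cap L=\emptyset\}.\tag{2}
$$

*Proof.* By (6) in the Appendix, $\mathcal N(n,n)\lesssim\mathcal E^{\rm iid}(n,m)\le\mathcal E(n,m)\le2\mathcal N(n,m)\le2\mathcal N(n,n)$. For a VC class, uniform convergence shows that $\mathcal N(n,m)$ tends to (2) as $m\to\infty$. ∎

Hence PU learning with an unknown prior and unlimited unlabeled data has the same rate as forming an $\varepsilon$-net for $\mathcal A$ by random sampling.

### 4.2 Linear Models

**Corollary 3.** *Let $\mathcal A$ consist of $\emptyset$ and the closed halfspaces of $\mathbb R^d$. For $2\le d\le m\le n$,*

$$
\mathcal E(n,m)\asymp\frac dm\left(1+\frac{\log(m/d)}{\log(1+n/m)}\right).
$$

*For $m\ge n\ge d\ge 2$, both schemes have minimax error of order $(d/n)\log(en/d)$.*

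Supervised learning achieves $O(d/n)$ [20], so this logarithm is a real cost of never seeing the augmented classes labeled.

### 4.3 Class Prior Shift

Suppose the known-class test instances follow $P'\le\kappa P$, as when no class prior grows by more than a factor $\kappa$. Then rule (1) has error at most $2\kappa\,\mathcal N(n,m)$ on separable problems.

To see this, write $P=\kappa^{-1}P'+(1-\kappa^{-1})P''$. Keep each member of a $P'$-sample with probability $1/\kappa$, and otherwise redraw it from $P''$. This gives a $P$-sample that retains, in expectation, a fraction $1/\kappa$ of any isolated set. The claim then follows from the proof of Lemma 1.

## 5 CONCLUSION

The negative empirical risk of the URE determines the minimax cost of augmented classes, for every family of regions and all sample sizes. The characterization is exact up to constants for a fixed test set, and up to a sharp sublogarithmic factor under i.i.d. sampling.

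The results are statistical: solving (1) may be computationally hard, and we have not optimized the constants. Our model also constrains the augmented region and the known labels separately. If a hypothesis class couples them, the upper bounds still apply to its family of augmented regions, but candidate sets may then help detection. Quantifying that help remains open.

## A THE UPPER BOUND AND PROPERTIES OF THE NEGATIVE RISK

**Lemma 1.** *In either scheme and for $w\in(0,\infty]$, rule (1) has $\mathrm{err}\le\mathrm{app}_w+2\mathcal N_{w/2}(n,m)$.*

*Proof.* Let $t(A)$ and $v(A)$ count the augmented and the known test instances in $A$, and let $t=t(\mathcal X)$. For any $A\in\mathcal A$, optimality of $\hat A$ gives

$$
t(\hat A)+v(\hat A)-wm\hat L(\hat A)\ \ge\ t(A)-wm\hat L(A).
$$

The number of errors is therefore

$$
t-t(\hat A)+v(\hat A)\ \le\ t-t(A)+wm\hat L(A)+2\bigl[v(\hat A)-\tfrac w2 m\hat L(\hat A)\bigr].
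$$

Pad the known test instances to $m$ independent draws from $P$. This can only increase the bracket, so its expectation is at most $m\mathcal N_{w/2}(n,m)$. Take expectations and minimize over $A$. ∎

**Lemma 2.**

*(a) $\mathcal N_w(n,m)$ is nonincreasing in $n$ and in $m$, and $m\mathcal N(n,m)$ is nondecreasing in $m$.*

*(b) $\mathcal N(jn,m)\ge\mathcal N(n,m)/(4j)$ for every integer $j\ge1$.*

*(c) $\mathcal N_w(n,m)\ge\frac12\mathcal N(\lceil2wm\rceil,m)$ for all $n$ and all finite $w$.*

*Proof.* (a) An empirical measure is the average of the empirical measures of its subsamples of a given size. Jensen's inequality gives the first claim, except for monotonicity in $n$ at $w=\infty$. That case and the second claim follow directly from the definition.

(b) Fix $P$. Draw $L=(x_1,\dots,x_n)$ and $U$ from $P$, and let $A$ attain the inner supremum. Put $P'=\frac1{2j}P+(1-\frac1{2j})\delta_{x_1}$.

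Generate $jn$ training instances from $P'$, using $x_2,\dots,x_n$ for the first $n-1$ draws from its component $P$. The expected number of draws from that component is $n/2$. So with probability at least $1/2$, independently of $(L,U)$, there are at most $n-1$ of them, and then $A$ avoids the new training set.

Generate a test set from $P'$ by keeping each member of $U$ with probability $1/(2j)$ and replacing it by $x_1$ otherwise. The expected inner supremum under $P'$, averaged over $x_1$, is at least $\mathbb E\hat U(A)/(4j)$.

(c) Let $n'=\lceil2wm\rceil$ and $N=n'+m$. Draw $z\sim P^N$, with empirical measure $P_z$. For an $m$-set $J\subseteq[N]$, choose $A_J\in\mathcal A$ to contain as many $z_i$ with $i\in J$ as possible, and no $z_i$ with $i\notin J$. Call this number $t_J$. For uniform $J$, the supremum of $\mathbb Et_J/m$ over $P$ is $\mathcal N(n',m)$.

Draw a test set from $P_z$ using $m$ independent uniform indices, and extend their set at random to an $m$-set $J$. Then $J$ is uniform, and given $J$ each drawn index is uniform on $J$. Hence $\mathbb E\hat U(A_J)=\mathbb Et_J/m$. An independent training set from $P_z$ has $w\,\mathbb E\hat L(A_J)=w\,\mathbb Et_J/N\le\mathbb Et_J/(2m)$. Subtracting proves the claim. ∎

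## B SPREAD SETS CANNOT BE DETECTED

A random set $T\subseteq[N]$ is *$p$-spread* if $\Pr(I\subseteq T)\le p^{|I|}$ for every $I$. The first lemma limits how well the unobserved members of such a set can be predicted.

**Lemma 3.** *Let $0<p<1$. Let $T,D\subseteq[N]$ be disjoint random sets such that $T$ is $p$-spread and $|D|\le|T|$. Let $\nu_0,\nu_1$ be laws on a countable alphabet with a distinguished symbol $o$. Assume that $\nu_0$ has full support, that $\nu_0(o)\ge1/K$, and that $\Lambda=\nu_1/\nu_0$ satisfies $\mathbb E_{\nu_1}\log(1+\Lambda)<\infty$.*

*Given $(T,D)$, let the $Y_i$ be independent, with $Y_i\sim\nu_1$ on $T$, $Y_i=o$ on $D$, and $Y_i\sim\nu_0$ elsewhere. Let $B\subseteq\{i:Y_i=o\}$ be computed from $Y$ and independent randomness. Then for all $s,\eta\ge0$,*

$$
s\,\mathbb E|B\cap T|\le\bigl(4\log(1+K)+\Gamma\bigr)\mathbb E|T|+pe^s\,\mathbb E|B|+\eta N,
$$

*where*

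$$
\Gamma=\sum_{y\ne o}\nu_1(y)\log\frac{1+p\Lambda(y)}{1+\eta\Lambda(y)}.
$$

*Proof.* Condition on the independent randomness, so that $B$ is a function of $Y$. Attach an auxiliary bit $V_i$ to each coordinate. If $Y_i\ne o$, set $V_i=0$. If $Y_i=o$, set $V_i=1$ for $i\in T$, and draw $V_i\sim\mathrm{Bernoulli}(p)$ independently for $i\notin T$. Let $\mathbb P$ be the law of $(Y,V)$, and let $\mathbb Q$ be its law when $T=D=\emptyset$.

*Step 1: an upper bound on the divergence.* The likelihood ratios of a coordinate in $T$ and of a coordinate in $D$ are, respectively,

$$
g_i=\begin{cases}\Lambda(Y_i),&Y_i\ne o,\\ \Lambda(o)V_i/p,&Y_i=o,\end{cases}
\qquad h_i=\frac{\mathbf 1\{Y_i=o\}}{\nu_0(o)}\le K.
$$

Both have mean one under $\mathbb Q$. With $(T',D')$ an independent copy of $(T,D)$,

$$
Z:=\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_{T',D'}\prod_{i\in T'}g_i\prod_{i\in D'}h_i .
$$

Condition on $(T,D)$ and on the coordinates in $\Delta=T\cup D$. The other coordinates are independent and distributed as under $\mathbb Q$. So the conditional mean of $Z$ is

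$$
\mathbb E_{T',D'}\prod_{i\in T'\cap\Delta}g_i\prod_{i\in D'\cap\Delta}h_i
\ \le\ K^{|\Delta|}\sum_{I\subseteq\Delta}p^{|I|}\prod_{i\in I}g_i
\ =\ K^{|\Delta|}\prod_{i\in\Delta}(1+pg_i).
$$

When $Y_i=o$ we have $pg_i\le K$. Jensen's inequality and $|\Delta|\le2|T|$ now give

$$
\mathbb E_{\mathbb P}\log Z\le\Bigl(4\log(1+K)+\sum_{y\ne o}\nu_1(y)\log(1+p\Lambda(y))\Bigr)\mathbb E|T|.\tag{3}
$$

*Step 2: a good prediction forces a large divergence.* Put

$$
f=s\sum_{i\in B}V_i-pe^s|B|+\sum_{i=1}^N\log\frac{1+\eta\Lambda(Y_i)}{1+\eta}.
$$

Under $\mathbb Q$ and given $Y$, the bits in $B$ are independent $\mathrm{Bernoulli}(p)$. So the exponential of the first two terms has conditional mean at most one. The exponential of the last term has mean one. Hence $\mathbb E_{\mathbb Q}e^f\le1$, and Jensen's inequality applied to $e^f/Z$ gives $\mathbb E_{\mathbb P}f\le\mathbb E_{\mathbb P}\log Z$.

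Under $\mathbb P$,

$$
f\ \ge\ s|B\cap T|-pe^s|B|+\sum_{i\in T:\,Y_i\ne o}\log(1+\eta\Lambda(Y_i))-\eta N .
$$

Take expectations and combine with (3). ∎

**Lemma 4.** *There are an integer $C_0\ge4$ and a constant $c_1>0$ with the following property. Let $N\ge\max\{n,C_0m\}$. Let $z\in\mathcal X^N$ and disjoint $T,D\subseteq[N]$ be jointly random, with $|D|\le|T|\le m$. Suppose that $T$ is $(m/N)$-spread conditionally on $z$. Put $\varepsilon=\mathbb E|T|/m$, and let $P'$ be the law of $z_i$ for $i$ uniform outside $T\cup D$.*

*There are priors on problems, with known-class distribution $P'$ and augmented instances among $\{z_i:i\in T\}$, under which every detector with $n$ training examples has average error at least*

*(a) $c_1\varepsilon$, for a fixed test set of size $m$;*

*(b) $c_1\varepsilon/\psi(\min\{N/m,1/\varepsilon\})$, for an i.i.d. test set of size $m$;*

*(c) $c_1\mathbb E|T|/N$, for an i.i.d. test set of any size, provided $D=\emptyset$.*

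*Proof.* Assume $\varepsilon>0$. Fix one mechanism in $\mathcal M$, so that candidate sets can be simulated from the instances. We may assume that the detector first shuffles the test set. Its error is then its probability of erring on the last test instance.

Set $p=m/N$, $\Delta=T\cup D$, $\alpha=128$, $\beta=8(\alpha+1)$ and $K=e^{2\alpha}$. Note that $|\Delta|\le N/2$.

*Step 1: the priors for (a) and (b).* Given $(z,T,D)$, draw independent counts $Y_i=(a_i,b_i)$:

- For $i\notin\Delta$, take $a_i\sim\mathrm{Poisson}(\alpha)$ and $b_i\sim\mathrm{Poisson}(\alpha p)$ independently.
- For $i\in D$, take $Y_i=o:=(0,0)$.
- For $i\in T$, take $a_i=0$. Take $b_i\sim\mathrm{Bernoulli}(1/2)$ in (a), and $b_i\sim\mathrm{Poisson}(\lambda)$ in (b), where $\lambda\le1/2$ is chosen below.

For $i\in T$, let $\rho=\Pr(b_i=1)/\Pr(b_i=0)$. Thus $\rho=1$ in (a) and $\rho=\lambda$ in (b).

The training pool holds $a_i$ copies of $z_i$. The test pool holds $b_i$ copies, which are augmented exactly when $i\in T$. Its size is $M=\sum_ib_i$. The training and test sets are uniformly random ordered subsamples of these pools, of sizes $n$ and $m$.

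Given their number, the known-class members of each pool are i.i.d. from $P'$. So (a) is a mixture of fixed problems. In (b) the whole test pool is Poisson, so given $M$ it is i.i.d. from a mixture $\theta P'+(1-\theta)Q$ determined by $(z,T,D)$. If a pool is too small, use a fresh sample instead: from that mixture for the test set in (b), and from $P'$ otherwise.

*Step 2: from a detector to a prediction.* Let

$$
G=\Bigl\{\sum_ia_i\ge n,\quad m-1\le M<\beta m\Bigr\}.
$$

The known-class parts of the two pools have Poisson sizes with means at least $64n$ and $64m$. By Chebyshev's inequality, each lower bound in $G$ fails with probability at most $1/16$. By Markov's inequality, the upper bound fails with probability at most $1/8$. These estimates hold given $(z,T,D)$. With $T_0=\{i\in T:b_i=0\}$, we obtain

$$
\mathbb E[\mathbf 1_G|T_0|]\ge\tfrac14\mathbb E|T|.
$$

On $G$, subsample $n$ training instances and $m-1$ test instances. Let $B$ consist of the $i$ with $Y_i=o$ such that the detector flags $z_i$ when it is appended as the last test instance. Outside $G$, let $B=\emptyset$. Define

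$$
F=\mathbb E|B\setminus\Delta|,\qquad H=\mathbb E[\mathbf 1_G|T_0\setminus B|]\ \ge\ \tfrac14\mathbb E|T|-\mathbb E|B\cap T| .
$$

In the actual experiment, when the pools are large enough, the last test instance is a uniform member of the test pool. The others are subsampled from the rest. Count only errors at indices with $b_i=1$, and remove that one copy from the pool. The original configuration is $\alpha p$ times as likely as the reduced one if $i\notin\Delta$, and $\rho$ times as likely if $i\in T$. If the reduced configuration lies in $G$, the removed copy is chosen last with probability at least $1/(\beta m)$. Summing over $i$ gives

$$
\beta m\cdot\mathrm{err}\ \ge\ \alpha pF+\rho H.\tag{4}
$$

*Step 3: applying Lemma 3.* Apply the lemma conditionally on $z$ with $\eta=p\varepsilon$, and average over $z$. We have $\nu_0(o)\ge1/K$, $\eta N=\mathbb E|T|$ and $\mathbb E|B|\le F+2\mathbb E|T|$. Suppose that

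$$
s\ge8\bigl(4\log(1+K)+\Gamma+3\bigr),\qquad pe^s\le1,\qquad \rho\ge e^{-s}.\tag{5}
$$

Since $\eta\le p$, we have $\Gamma\ge0$ and $s\ge1$. The lemma gives $\mathbb E|B\cap T|\le\frac18\mathbb E|T|+pe^sF$. Therefore

$$
\tfrac18\mathbb E|T|\ \le\ H+pe^sF\ \le\ e^s(\rho H+\alpha pF).
$$

By (4), $\mathrm{err}\ge e^{-s}\varepsilon/(8\beta)$.

*Step 4: choosing $s$.* In both cases $\Lambda(0,b)\le Kp^{-b}$ for $b\ge1$. Let $s_0=8(5\log(1+K)+3)$. Choose $C_0$ so large that $e^{s_0}p\,\psi(1/p)\le1$ for all $p\le1/C_0$.

In (a), $\Gamma\le\log(1+K)$, so $s=s_0$ satisfies (5).

In (b), let $u=\max\{16,\min\{1/p,1/\varepsilon\}\}$ and $\ell=\log u$. The logarithm in the term of $\Gamma$ indexed by $(0,b)$ is at most $\log(1+K)+(b-1)\log(1/p)$. It is also at most $\log(1/\varepsilon)$. Hence it is at most $\log(1+K)+(b-1)\ell$. Since $\mathbb E(b-1)_+\le\mathbb E\binom b2=\lambda^2/2$,

$$
\Gamma\le\log(1+K)+\lambda^2\ell/2 .
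$$

Take $s=s_0+\log\psi(u)$ and $\lambda=e^{-s}$. Then

$$
4\lambda^2\ell=4e^{-2s_0}\log\ell\ \le\ \tfrac14\log\ell\ \le\ \log\psi(u),
$$

so (5) holds. This proves (a) and (b).

*Step 5: part (c).* Let each test instance be $z_i$ for a uniform $i\in[N]$, augmented exactly when $i\in T$. This is an i.i.d. problem with $\theta=1-|T|/N$. Given $z$, the test instances are independent of $T$.

Use $Y_i=a_i$, $o=0$, $T_0=T$ and $G=\{\sum_ia_i\ge n\}$. Define $B,F,H$ as in Step 2, drawing the other test instances independently. Now $N\cdot\mathrm{err}\ge F+H$ and $\Gamma=0$. Step 3 with $s=s_0$ gives $\frac18\mathbb E|T|\le H+pe^{s_0}F\le H+F$. ∎

## C PROOF OF THEOREMS 1 AND 2

The upper bounds are Lemma 1 with $w=\infty$.

**Lower bounds.** Fix $P$ and an integer $1\le m_0\le n$. Draw $L\sim P^{C_0n}$ and $U\sim P^{m_0}$. Let $A$ maximize $\hat U(A)$ among the regions avoiding $L$. List the $N=C_0n+m_0$ instances in random order as $z$, and put

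$$
T=\{i:z_i\in A\},\qquad D=\emptyset .
$$

The positions of $U$ form a uniform $m_0$-subset of $[N]$, independent of $z$, and they contain $T$. So $T$ is $(m_0/N)$-spread given $z$. Also $P'(A)=0$, so the problems of Lemma 4 are separable. By Lemma 2(b), we can choose $P$ so that

$$
\varepsilon=\mathbb E|T|/m_0\ \ge\ \mathcal N(n,m_0)/(8C_0).
$$

If $m\le n$, take $m_0=m$. Parts (a) and (b) of Lemma 4 give the two lower bounds, because multiplying the argument of $\psi$ by a constant changes $\psi$ by at most a constant factor.

Taking $m_0=n$ and using part (c) gives

$$
\mathcal E^{\rm iid}(n,m)\ \gtrsim\ \mathcal N(n,n)\qquad\text{for every }m.\tag{6}
$$

For $m>n$ we have $\mathcal N(n,n)\ge\mathcal N(n,m)$, so (6) gives both lower bounds.

**Sharpness.** For a large integer $g$, let

$$
q=g^{g^2},\qquad m=gq,\qquad R=m^3,\qquad\mathcal X=[q]\times[g^2]\times[R],\qquad n=|\mathcal X|.
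$$

The first coordinate of a point is its *group*, and the second is its *row*. A nonempty member of $\mathcal A$ chooses one group and one point from each of the $g^2$ rows of that group.

Let $z$ list $\mathcal X$, and let $T$ be a uniform nonempty member of $\mathcal A$. For $1\le|I|\le g^2$,

$$
\Pr(I\subseteq T)\le q^{-1}R^{-|I|}\le(gR)^{-|I|}=(m/n)^{|I|}.
$$

Larger sets are never contained in $T$. Lemmas 1 and 4(a) give $2\mathcal N\ge\mathcal E\ge c_1g^2/m$.

For the i.i.d. scheme, call a group *active* if one of its points occurs at least twice in $U$ and never in $L$. Flag the test instances that lie in an active group and do not occur in $L$. Consider any separable problem, with region $A$. We bound three sources of error, using $x(1-x)^n\le1/n$.

1. Two known-class test instances coincide at a point outside $L$ with probability at most $m^2\sum_xP(x)^2(1-P(x))^n\le m^2/n\le1/m$. Otherwise only the group of $A$ can be active.
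2. The expected fraction of test instances that are known, lie in that group and do not occur in $L$ is at most $g^2R/n=g/m$.
3. If two augmented instances coincide, all augmented instances are flagged. Given that there are $t$ of them, they are distinct with probability at most $e^{-t(t-1)/(2g^2)}$, since the uniform law on $g^2$ points maximizes this probability. The expected number missed is thus at most $\max_t te^{-t(t-1)/(2g^2)}\le1+g$.

Hence $\mathcal E^{\rm iid}\le4g/m\lesssim\mathcal N/g$. Finally $n/m=g^{3g^2+4}$, so $\psi(n/m)\asymp g$. ∎

## D PROOF OF THEOREM 3

Let $w_0=4C_0$ and $n'=\min\{n,\lceil wm\rceil\}$.

**Lower bound.** Separable problems have $\mathrm{app}_w=0$. So $\mathcal E_w\ge\mathcal E\gtrsim\mathcal N(n,m)$, which suffices if $n'=n$.

Otherwise $n\ge C_0m$. Draw $L\sim P^n$ and $U\sim P^m$, and let $A$ maximize $\hat U(A)-(w/c_1)\hat L(A)$. Pool the instances as in Appendix C. Let $T$ be the positions of the test instances in $A$, and let $D=\emptyset$.

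The problems of Lemma 4(a) have $\mathrm{app}_w\le wP'(A)\le w\hat L(A)$. Therefore $\mathcal E_w\ge\mathbb E[c_1\hat U(A)-w\hat L(A)]$. Taking the supremum over $P$ and using Lemma 2 gives

$$
\mathcal E_w(n,m)\ \ge\ c_1\mathcal N_{w/c_1}(n,m)\ \ge\ \tfrac{c_1}2\,\mathcal N(\lceil2wm/c_1\rceil,m)\ \gtrsim\ \mathcal N(n',m).
$$

**Upper bound.** Put $v=w/2\ge2C_0$. By Lemma 1, it suffices to prove $\mathcal N_v(n,m)\lesssim\mathcal N(n',m)$.

Suppose first that $n<C_0$, so that $n'=n$. If $\mathcal A\subseteq\{\emptyset,\mathcal X\}$, then $\mathcal N_v=0$. Otherwise some region contains one point and omits another. The uniform law on these two points gives $\mathcal N(n,m)\ge2^{-n-1}$, while $\mathcal N_v\le1$.

Now let $n\ge C_0$, and set

$$
m_1=\min\{m,\lfloor n/C_0\rfloor\},\qquad n_1=\min\{n,\lfloor vm_1\rfloor\}.
$$

Then $C_0m_1\le n_1\le vm_1$. Draw $L\sim P^{n_1}$ and $U\sim P^{m_1}$, let $A$ maximize $\hat U(A)-v\hat L(A)$, and pool the instances. Let $T$ and $D$ be the positions of the test instances and of the training instances in $A$.

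The maximum is nonnegative, so $|D|\le|T|\,n_1/(vm_1)\le|T|$. Also $P'(A)=0$. Lemmas 2(a), 4(a) and 1 give

$$
\mathcal N_v(n,m)\le\mathcal N_v(n_1,m_1)\le\mathcal E(n_1,m_1)/c_1\le2\mathcal N(n_1,m_1)/c_1 .
$$

If $m_1=m$, then $n'\le3n_1$, and Lemma 2 gives $\mathcal N(n_1,m)\le12\,\mathcal N(n',m)$.

If $m_1<m$, then $m_1\ge n/(2C_0)$, so $n_1=n=n'$. By Lemma 2(a), (6) and Lemma 1,

$$
\mathcal N(n,m_1)\le2C_0\,\mathcal N(n,n)\lesssim\mathcal E^{\rm iid}(n,m)\le2\mathcal N(n,m).\qquad∎
$$

## E PROOF OF COROLLARY 3

Let $2\le d\le m\le n$.

**Upper bound.** Condition on the pooled sample of size $N=n+m$. By Sauer's lemma, halfspaces cut out at most $\Pi=(eN/(d+1))^{d+1}$ subsets of it. A subset of size at least $x$ lies within the test positions with probability at most $(m/N)^x$. Integrating $\min\{1,\Pi(m/N)^x\}$ over $x\ge0$ gives

$$
m\,\mathcal N(n,m)\le\frac{1+\log\Pi}{\log(1+n/m)}\ \lesssim\ d\left(1+\frac{\log(m/d)}{\log(1+n/m)}\right).
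$$

**Lower bound.** Set

$$
r=\lfloor d/2\rfloor,\quad\kappa=\max\{C_0,n/m\},\quad j=\max\Bigl\{1,\Bigl\lfloor\frac{\log(m/r)}{2\log(2\kappa)}\Bigr\rfloor\Bigr\},\quad M=\Bigl\lceil\frac{\kappa m}{rj}\Bigr\rceil .
$$

Then $j\le\sqrt{m/r}$, so $rj\le m$, and $N=rMj$ lies in $[\kappa m,2\kappa m]$.

Take $r$ disjoint blocks of $M$ points on the curve $(\tau,\tau^2,\dots,\tau^d)$, and let $z$ list each point $j$ times. Choose one uniform point $\tau_i$ in each block. Let $T$ consist of all copies of the chosen points, and let $D=\emptyset$. The halfspace defined by $\prod_i(\tau-\tau_i)^2\le0$ contains exactly these points of the curve.

We have $\Pr(I\subseteq T)\le M^{-|I|/j}$, so $T$ is $(m/N)$-spread provided $M\ge(N/m)^j$. For $j=1$ this holds because $M=N/r$. For $j\ge2$ it holds because

$$
(N/m)^j\le(2\kappa)^j\le\sqrt{m/r}\le m/(rj)\le M .
$$

Lemma 4(a) gives $\mathcal E(n,m)\ge c_1rj/m$, which has the stated order. The claim for $m\ge n$ follows from the case $m=n$ and Corollary 2. ∎
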